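# Total infeasibility of approximate primal solutions in dual first-order methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each iteration of a dual method computes a minimizer of the Lagrangian, and Lu and Johansson bounded the infeasibility of such minimizers by $O(1/\sqrt k)$ and $O(1/k)$. We determine how small the sum of these infeasibilities can be made over an entire run. The setting is a strongly convex objective, Lipschitz convex constraints satisfying Slater's condition, and exact Lagrangian minimization. Let $L$ bound the curvature of the dual function, $R$ the initial distance to a dual optimum, and $\varepsilon\le LR$ the initial residual. In unrestricted dimension, the minimax total infeasibility is of order $\varepsilon^{1/3}(LR)^{2/3}$. The lower bound holds for all adaptive and randomized dual methods. It is attained by a momentum method that needs only $L$. If the first $N$ iterations are not charged and $N$ is known, the same formula holds with $\varepsilon$ replaced by $\min\{\varepsilon,LR/(N+1)^2\}$. Full acceleration is incompatible with this optimum: among methods with dual rate $O(1/k^a)$, $3/2\le a\le2$, the best exponent of $\varepsilon$ is exactly $1/(2a)$.

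**Key words.** dual optimization, first-order methods, primal infeasibility, lower bounds

## 1. Introduction

In many uses of Lagrangian duality the multipliers are prices. A coordinator announces them, the users respond by minimizing the Lagrangian, and the observed mismatch in the constraints drives the next update. Flow control is a standard example [2]. Every response in such a system is carried out, so every violation of the constraints is incurred. An excess in one round is not undone by a shortage in the next.

Lu and Johansson [1] analyzed Lagrangian minimizers as approximate primal solutions of strongly convex problems with inequality, equality, and set constraints. Under additional assumptions on the constraint functions, they bounded infeasibility and suboptimality by $O(1/\sqrt k)$ for the projected dual gradient method and by $O(1/k)$ for fast dual gradient methods. Related bounds appear in [3, 5]. One selected point can do much better. Weighted averages reach $O(1/k^2)$ [4, 5], and for linear constraints, methods that make the dual gradient small reach the same infeasibility at a prescribed final iteration [7, 8]. These guarantees concern the reported point and leave open the total error of the points computed along the way. The bounds of [1], in particular, are not summable.

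In this paper, we find the optimal order of this total. Write $L$ for the dual smoothness constant, $R$ for a bound on the initial distance to a dual optimum, and $\varepsilon\le LR$ for a bound on the initial residual. Suppose that the first $N\ge0$ iterations are free, with $N$ known, and put

$$
\lambda=\min\Big\{\frac{\varepsilon}{LR},\ \frac1{(N+1)^2}\Big\}. \tag{1.1}
$$

When the dimension is unrestricted, the smallest worst-case total infeasibility of the remaining Lagrangian minimizers is $\Theta(LR\lambda^{1/3})$. If the dual gap must also be $O(LR^2/k^a)$ for some $a\in[3/2,2]$, it is $\Theta(LR\lambda^{1/(2a)})$. For $N=0$, the worst-case total of the projected gradient method is at least $LR/2$, and that of the fast gradient methods is at least of order $LR\lambda^{1/4}$. Neither is optimal, and the best choice is an intermediate amount of momentum.

The exponent $1/3$ balances two costs. We construct problems on which each iteration costs about $\lambda LR$ until the multipliers have traveled a distance of order $R$. Covering that distance in $K$ iterations costs about $LR/\sqrt K$, because the dual function steepens in directions that the method cannot anticipate. The two costs agree at $K\approx\lambda^{-2/3}$.

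Section 2 defines the model, Section 3 states the lower bounds, and Section 4 gives a method that attains them. Section 5 applies the results to the methods of [1], and Section 6 concludes. All proofs are collected in Section 7.

### 1.1. Notation

Norms are Euclidean, $u^{(i)}$ is the $i$th entry of $u$, and $\mathcal P_D$ is the projection onto $D$. The entrywise positive part of $x$ is $[x]_+$. The letters $c$ and $C$ denote positive absolute constants, which we have not optimized.

## 2. Problem formulation

As in [1], the problem is

$$
\underset{x\in X}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\quad g(x)\le0,\quad Ax+b=0, \tag{2.1}
$$

where $X\subseteq\mathbb R^n$ is closed and convex, $g=(g^{(1)},\dots,g^{(m)})$, and $A\in\mathbb R^{p\times n}$. Let $\psi(x)=(g(x),Ax+b)$.

**Assumption 1.**

(a) On $X$, the function $f$ is continuous and strongly convex with parameter $\theta>0$.

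(b) On $X$, each $g^{(i)}$ is convex and $\psi$ is $\sigma$-Lipschitz.

(c) Some $\tilde x\in\operatorname{relint}X$ satisfies $g(\tilde x)<0$ and $A\tilde x+b=0$.

If each $g^{(i)}$ is $L_i$-Lipschitz, as assumed in [1], one may take $\sigma^2=\sigma_{\max}^2(A)+\sum_iL_i^2$.

Let $D=\mathbb R^m_+\times\mathbb R^p$ and $\mathcal L(x,u)=f(x)+u^T\psi(x)$. For $u\in D$, let $\bar x(u)$ be the minimizer of $\mathcal L(\cdot,u)$ over $X$, let $d(u)$ be the minimum value, and write $\nabla d(u)=\psi(\bar x(u))$. Under Assumption 1, the primal and dual optimal values $f^\star$ and $d^\star$ coincide, and the dual optimal set $D^\star$ is nonempty [21, Prop. 5.3.2].

**Lemma 2.1.** *Under Assumption 1, let $L\ge\sigma^2/\theta$. For all $u,v\in D$,*

$$
0\le d(u)+\nabla d(u)^T(v-u)-d(v)\le\frac L2\|v-u\|^2 .
$$

*Proof.* See Section 7.1. ∎

One constant therefore serves on all of $D$, and we do not need the local constants of [1]. Compare [19, Lemma 1].

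Infeasibility and the dual residual are measured by

$$
\Delta(x)=\big(\|[g(x)]_+\|^2+\|Ax+b\|^2\big)^{1/2},\qquad
r(u)=2L\,\Big\|\mathcal P_D\Big[u+\frac{\nabla d(u)}{2L}\Big]-u\Big\| .
$$

We always have $\Delta(\bar x(u))\le r(u)$, with equality if $m=0$ or $u=0$.

For $0<\varepsilon\le LR$, let $\mathcal C(L,R,\varepsilon)$ consist of all problems satisfying Assumption 1, in any dimension, together with a starting point $y_0\in D$, such that

$$
\sigma^2/\theta\le L,\qquad \operatorname{dist}(y_0,D^\star)\le R,\qquad r(y_0)\le\varepsilon .
$$

A small $\varepsilon$ describes a warm start. For instance, if $y_0$ was optimal before the vector $b$ was perturbed, then $r(y_0)$ equals the norm of the perturbation. The new optimum may nevertheless be far away.

A *dual method* makes an infinite sequence of queries $u_0,u_1,\ldots\in D$, with repetitions allowed. It receives $x_k=\bar x(u_k)$ and $d(u_k)$ in return. Each query is a measurable function of earlier answers and a random seed. The method may know $L$, $R$, $\varepsilon$, $N$, $y_0$, and all the constraints, but it learns about $f$ only through the answers. We study the totals

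$$
V_N=\sum_{k\ge N}\Delta(x_k),\qquad S_N=\sum_{k\ge N}|f(x_k)-f^\star| .
$$

A method has *dual rate $(a,B)$* if, after each number $k\ge1$ of queries, it can name a point $\hat u_k\in D$ such that

$$
\mathbb E[d^\star-d(\hat u_k)]\le BLR^2/k^a
$$

throughout $\mathcal C(L,R,\varepsilon)$. The point $\hat u_k$ need not be queried.

### 2.1. Comparison with related work

With only equality constraints, $V_0$ is the sum of the dual gradient norms over all queries. For gradient descent it is proportional to the path length, studied in [11]. Accelerated methods satisfy estimates of the form $\sum_kk^2\|\nabla d(u_k)\|^2=O(L^2R^2)$ [6, 9]. These give $V_0=O(LR)$, with no gain from a warm start. We know of no earlier matching bounds on $V_N$ for exact queries.

Turan and Alizadeh [10] keep every primal iterate feasible in network utility maximization and obtain $O(\sqrt T)$ regret over $T$ rounds. They note that feasibility slows their method and ask about acceleration. Theorem 3.3 proves a conflict between speed and total primal error for the class (2.1). It does not settle their question for network problems.

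The closest lower-bound arguments are those of Tsai et al. [12] and Vernimmen and Glineur [13]. They use one-dimensional functions to play slow progress against overshooting, and they bound individual gradient norms of nonadaptive methods. Our construction forces repeated overshooting in many hidden directions and applies to all methods. It uses three standard devices: a maximum of affine functions [14], smoothing by infimal convolution [15], and random hidden directions [16].

Algorithm 1 is a variant of the accelerated gradient scheme [18]. Attouch and Cabot [17] studied momentum factors $1-\Theta(k^{-s})$ and their function-value rates. Reducing the momentum before a known horizon is the mechanism of [7, 8], and approximate subgradients have been used to analyze acceleration in [20], among others. Our analysis adds a bound on the variation of the velocity in terms of the initial residual, with all queries kept in $D$.

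## 3. Lower bounds on the total primal error

Our hard problems have $X=\mathbb R^n$, $y_0=0$, and one of two constraint systems:

$$
\text{(E)}\quad x=0,\qquad\qquad\text{(I)}\quad x\le0 .
$$

In both cases the primal solution is $0$. The difficulty lies entirely in finding multipliers that induce it. Under (I), a method may stay feasible by overpricing, so we also charge for suboptimality. Define

$$
e_k=\begin{cases}\Delta(x_k)&\text{under (E)},\\ \Delta(x_k)+|f(x_k)-f^\star|/R&\text{under (I)}.\end{cases}
$$

The next lemma says that a method must either wait or pay for moving.

**Lemma 3.1.** *Let $N\ge0$ and $K\ge1$ be integers, and let $0<\mu\le(400(N+1))^{-2}$. For each of (E) and (I), there is a finite family of problems in $\mathcal C(1,1,\mu)$, of dimension $O((N+K)^6)$, with the following property. If any dual method is run on a uniformly random member, then with probability at least $9/10$ one of these alternatives holds:*

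*(i) $e_k\ge\mu/258$ and $d^\star-d(u_k)\ge\mu/8$ for all $N\le k<N+K$;*

*(ii) $\displaystyle\sum_{k=N}^{N+K-1}\min\Big\{e_k,\sqrt{2(d^\star-d(u_k))}\Big\}\ge\frac{3}{64\sqrt K}$.*

*Proof.* See Section 7.2. ∎

Choosing $K$ to balance the alternatives gives the first main result.

**Theorem 3.2.** *Let $0<\varepsilon\le LR$ and $N\ge0$, and define $\lambda$ by (1.1). For every dual method, $\mathcal C(L,R,\varepsilon)$ contains a problem of type (E) on which*

$$
\mathbb E[V_N]\ge c\,LR\,\lambda^{1/3},
$$

*and a problem of type (I) on which $\mathbb E[V_N+S_N/R]\ge c\,LR\,\lambda^{1/3}$. Both have dimension $O(\lambda^{-4})$.*

*Proof.* See Section 7.3. ∎

A method that promises fast dual convergence cannot wait as long as this balance requires.

**Theorem 3.3.** *In the setting of Theorem 3.2, suppose that the method has dual rate $(a,B)$ with $a\in[3/2,2]$. Then $\mathcal C(L,R,\varepsilon)$ contains a problem of type (E) on which*

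$$
\mathbb E[V_N]\ge c_B\,LR\,\lambda^{1/(2a)},
$$

*where $c_B>0$ depends only on $B$. The same bound holds for $\mathbb E[V_N+S_N/R]$ on a problem of type (I).*

*Proof.* See Section 7.4. ∎

## 4. Total primal error in a damped dual gradient method

We now return to the general problem (2.1). Call $(t_k)_{k\ge0}$ a *schedule* if $t_0=1$, $t_1=3$, and

$$
t_k\ge3,\qquad |t_{k+1}-t_k|\le1/10\qquad\text{for all }k\ge1 .
$$

**Algorithm 1.**

*Initialization:*

1. Take $y_0\in D$ and a schedule. Set $v_0=0$ and $\alpha=1/(2L)$.

*Operation:* For $k=0,1,\ldots$:

2. Query $u_k=\mathcal P_D[y_k-t_kv_k]$ and obtain $x_k=\bar x(u_k)$.
3. Set $y_{k+1}=\mathcal P_D[y_k-(t_k-1)v_k+\alpha\psi(x_k)]$.
4. Set $v_{k+1}=(y_k-y_{k+1})/t_k$. ∎

The query $u_k$ is a prediction of $y_{k+1}$. It lies in $D$, so the Lagrangian is convex even when the constraints are nonlinear. For $k\ge1$, put

$$
T_k=36+\sum_{j=1}^{k-1}t_j,\qquad \bar t_k=\max_{k\le j<2k}t_j,\qquad
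\Gamma_k=3\big(k+\bar t_k\sqrt k\big)\min\Big\{\varepsilon,\frac{86LR}{T_k}\Big\}.
$$

**Lemma 4.1.** *On $\mathcal C(L,R,\varepsilon)$, Algorithm 1 with any schedule satisfies, for all $k\ge1$,*

$$
d^\star-d(y_k)\le\frac{2736\,LR^2}{T_k},\qquad
\sum_{j=k}^{2k-1}\Delta(x_j)\le\Gamma_k,\qquad
\sum_{j=k}^{2k-1}|f(x_j)-f^\star|\le(\|y_0\|+70R)\,\Gamma_k .
$$

*Proof.* See Section 7.5. ∎

The two terms in $k+\bar t_k\sqrt k$ balance when $t_k$ is of order $\sqrt k$. During free iterations a larger momentum is harmless, provided that it is reduced again by time $N$. This suggests the schedule

$$
t_k=3+\tfrac1{10}\max\big\{k^{a-1}-1,\ \min\{k-1,\,N-k\}\big\},\qquad k\ge1. \tag{4.1}
$$

**Theorem 4.2.** *Let $0<\varepsilon\le LR$, $N\ge0$, and $a\in[3/2,2]$. On $\mathcal C(L,R,\varepsilon)$, Algorithm 1 with (4.1) satisfies $d^\star-d(y_k)\le CLR^2/k^a$ for all $k\ge1$, and*

$$
V_N\le C\,LR\,\lambda^{1/(2a)} .
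$$

*If $N\ge1$ or $y_0=0$, then also $S_N\le C(\|y_0\|+R)\,LR\,\lambda^{1/(2a)}$.*

*Proof.* See Section 7.6. ∎

The method uses neither $R$ nor $\varepsilon$. Theorems 3.2, 3.3, and 4.2 together give the following.

**Corollary 4.3.** *For $0<\varepsilon\le LR$ and $N\ge0$,*

$$
c\,LR\,\lambda^{1/3}\ \le\ \inf_{\text{dual methods}}\ \sup_{\mathcal C(L,R,\varepsilon)}\mathbb E[V_N]\ \le\ C\,LR\,\lambda^{1/3}.
$$

*Let $a\in[3/2,2]$, and let $B$ exceed a suitable absolute constant. Over methods with dual rate $(a,B)$, the infimum is of order $LR\lambda^{1/(2a)}$, with constants depending only on $B$.*

## 5. Examples

We compare Algorithm 1 with the methods analyzed in [1], taking $N=0$, so that $\lambda=\varepsilon/(LR)$.

**Example 1 (projected dual gradient method).** Minimize $Rx^2/(2\varepsilon)$ over $x\in\mathbb R$ subject to $x+\varepsilon=0$, starting from $y_0=0$. Here $\nabla d(u)=\varepsilon(1-u/R)$, and the problem lies in $\mathcal C(L,R,\varepsilon)$. With a constant step-size of at most $2/L$, we have $\Delta(x_k)\ge\frac L2|u_{k+1}-u_k|$. If $V_0$ is finite, then $u_k\to R$. Hence $V_0\ge LR/2$, however small $\varepsilon$ is.

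**Example 2 (fast dual gradient methods).** With the Euclidean distance and constant $L$, the two fast methods in [1, Section 4.2] have dual gap $O(LR^2/k^2)$ on linearly constrained problems. The proof of Theorem 3.3 uses the dual rate only on such problems, so it applies with $a=2$. This remains true if only the minimizers needed for gradient evaluations are charged.

| Method | Guaranteed dual gap | Worst-case $V_0/(LR)$ |
|---|---|---|
| Projected dual gradient | $O(1/k)$ | $\Omega(1)$ |
| Algorithm 1, $a=3/2$ | $O(1/k^{3/2})$ | $\Theta(\lambda^{1/3})$ |
| Algorithm 1, $a=2$ | $O(1/k^2)$ | $\Theta(\lambda^{1/4})$ |
| Fast dual gradient | $O(1/k^2)$ | $\Omega(\lambda^{1/4})$ |

## 6. Conclusions

Under Assumption 1 and in unrestricted dimension, the worst-case total infeasibility of the Lagrangian minimizers computed by a dual method can be reduced to order $LR\lambda^{1/3}$ and no further. Adaptivity, randomization, and knowledge of $R$ and $\varepsilon$ affect only the constant. Requiring a dual rate $O(1/k^a)$ with $3/2<a\le2$ worsens the exponent to $1/(2a)$.

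The lower bounds use a number of constraints that grows polynomially in $1/\lambda$. We have not determined the optimal order for a fixed number of constraints.

## 7. Appendix

### 7.1. Proof of Lemma 2.1

The first inequality restates $\mathcal L(\bar x(u),v)\ge d(v)$. For the second, put $s=\|\bar x(v)-\bar x(u)\|$. Strong convexity of $\mathcal L(\cdot,u)$ and Assumption 1(b) give

$$
\begin{aligned}
d(v)&=\mathcal L(\bar x(v),u)+\psi(\bar x(v))^T(v-u)\\
&\ge d(u)+\tfrac\theta2s^2+\nabla d(u)^T(v-u)-\sigma s\|v-u\| .
\end{aligned}
$$

Minimizing the right side over $s$ proves the claim. ∎

### 7.2. Proof of Lemma 3.1

**Step 1: the family.** Set

$$
M=100(N+1),\qquad W=12K,\qquad J=M+W,\qquad \zeta=\frac1{48J^{3/2}},\qquad q=\Big\lceil\frac{20(N+K)J}{\zeta^2}\Big\rceil .
$$

The hypothesis on $\mu$ reads $\mu\le1/(16M^2)$. Let $n=q(J+1)$, and split the coordinates of $\mathbb R^n$ into blocks $0,\dots,J$ of size $q$. Choose a standard basis vector $w_i$ from each block $i$, independently and uniformly. Define

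$$
\ell_0(z)=-w_0^Tz,\qquad \ell_i(z)=-\sqrt M\,w_i^Tz-\frac i{8M}\quad(1\le i\le M),
$$

$$
h(z)=\frac1{\sqrt M}\sum_{i=1}^Mw_i^Tz,\qquad h_i=\frac18+\frac{i-M}{8W}\quad(M\le i\le J).
$$

For $M<i\le J$, *wall $i$* is the inequality $\sqrt W\,w_i^Tz\ge h(z)-h_i$. For $0\le j\le J$, let

$$
H_j(z)=\begin{cases}\mu\max_{0\le i\le\min\{j,M\}}\ell_i(z)&\text{if }\|z\|\le1\text{ and all walls }i\le j\text{ hold},\\ +\infty&\text{otherwise},\end{cases}
$$

and let $Z_j(u)$ minimize $H_j(z)+\frac12\|z-u\|^2$. Both $H_j$ and $Z_j$ depend only on $w_0,\dots,w_j$. Write $H=H_J$ and note that $H\ge H_j$. The objective is

$$
f(x)=\tfrac12\|x\|^2+\max_z\{-x^Tz-H(z)\}.
$$

It is finite and $1$-strongly convex, so Assumption 1 holds with $\theta=\sigma=1$ under both (E) and (I).

Fix $u$, and put $z=Z_J(u)$ and $x=z-u$. Then $-x\in\partial H(z)$. Hence $z$ attains the maximum in $f(x)$, and $-u=x-z\in\partial f(x)$. Consequently,

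$$
\bar x(u)=z-u,\qquad f(x)=\tfrac12\|x\|^2-x^Tz-H(z),\qquad d(u)=-H(z)-\tfrac12\|x\|^2. \tag{7.1}
$$

The point

$$
z^\circ=\frac12w_0+\frac1{2\sqrt M}\sum_{i=1}^Mw_i+\frac1{2\sqrt W}\sum_{i=M+1}^Jw_i
$$

has norm less than $1$ and satisfies all walls, and $H(z^\circ)=-\mu/2$.

Choose a minimizer $z^\star$ of $H$ in the span of the $w_i$. Since $H(z^\star)\le-\mu/2$, we have $w_0^Tz^\star\ge1/2$ and $\sqrt Mw_i^Tz^\star\ge3/8$ for $1\le i\le M$. Thus $h(z^\star)\ge3/8$, and the walls give $w_i^Tz^\star>0$ for $i>M$. So $z^\star\ge0$. By (7.1), $z^\star$ is dual optimal under both (E) and (I), and

$$
d^\star-d(u)=H(z)-H(z^\star)+\tfrac12\|x\|^2\ge\tfrac12\|x\|^2 . \tag{7.2}
$$

We have $\|z^\star\|\le1$. Also $-\mu w_0\in\partial H(0)$, so monotonicity of $\partial H$ gives $\|Z_J(0)\|\le\mu$, and hence $r(0)\le\mu$. The problem therefore belongs to $\mathcal C(1,1,\mu)$.

**Step 2: the error of one query.** Keep $u,z,x$ as above, and let $e$ be the error at $x$ defined in Section 3. We claim that

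$$
h(z)\le\tfrac14\ \Longrightarrow\ d^\star-d(u)\ge\tfrac\mu8\ \text{ and }\ e\ge\tfrac\mu{258}, \tag{7.3}
$$

$$
\|x\|\ge1\ \Longrightarrow\ e\ge\tfrac12. \tag{7.4}
$$

Averaging $\ell_1,\dots,\ell_M$ gives $H(z)\ge-\mu(h(z)+1/8)$. If $h(z)\le1/4$, then $H(z)-H(z^\star)\ge\mu/8$, and (7.2) gives the bound on the dual gap.

Under (E), $e=\|x\|$, so (7.4) is immediate. Moreover, $-x\in\partial H(z)$ implies $2\|x\|\ge H(z)-H(z^\star)$, which completes (7.3).

Under (I), let $\tilde H$ be $H$ without the restriction $\|z\|\le1$. Since $\tilde H(0)$ is finite, the subdifferential sum rule gives $-x=s+\beta z$, where $s\in\partial\tilde H(z)$, $\beta\ge0$, and $\beta=0$ unless $\|z\|=1$. By (7.1),

$$
f(x)-f^\star\ge\tfrac12\|x\|^2-x^Tz+s^T(z^\star-z)=\tfrac12\|x\|^2-x^Tz^\star+\beta z^T(z-z^\star).
$$

Now $x^Tz^\star\le\Delta(x)$, and $z^T(z-z^\star)\ge\frac12\|z-z^\star\|^2$ when $\|z\|=1$. Therefore

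$$
e\ge\tfrac12\|x\|^2+\tfrac\beta2\|z-z^\star\|^2,
$$

which proves (7.4). If $h(z)\le1/4$, then $\|z-z^\star\|\ge1/8$, so $\beta\le128e$. Translation by $z^\circ$ preserves the walls and lowers every $\ell_i$ by $1/2$, so $s^Tz^\circ\le-\mu/2$. It follows that

$$
e\ge\Delta(x)\ge x^Tz^\circ\ge\mu/2-\beta\ge\mu/2-128e,
$$

which completes (7.3).

**Step 3: a simulated run.** Answer query $u_k$ by the formulas (7.1) with $H$ replaced by $H_{j_k}$, and write $z_k=Z_{j_k}(u_k)$. The indices are defined as follows, starting from $j_{-1}=0$.

- For $k<N$, let $j_k=k+1$.
- For $k\ge N$, let $j_k$ be the smallest $j\ge\max\{j_{k-1},M\}$ such that $j=J$ or $h(Z_j(u_k))\le h_j$.

If the method is undefined on a simulated history, let it query $0$. Let $\mathcal G$ be the event that, for all $k<N+K$,

$$
|w_i^Tu_k|\le\zeta\|u_k\|\quad(i>j_{k-1}),\qquad |w_i^Tz_k|\le\zeta\quad(i>j_k). \tag{7.5}
$$

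By induction on $k$, the vectors $u_k\mathbf 1\{j_{k-1}<i\}$ and $z_k\mathbf 1\{j_k<i\}$ are determined by the seed and $w_0,\dots,w_{i-1}$. They are therefore independent of $w_i$. Any vector has at most $\zeta^{-2}$ entries whose magnitude exceeds $\zeta$ times its norm, and $\|z_k\|\le1$. A union bound gives

$$
\Pr(\mathcal G)\ge1-\frac{2(N+K)J}{q\zeta^2}\ge\frac9{10}.
$$

From now on, assume that $\mathcal G$ occurs.

**Step 4: the simulation agrees with the true run.** Since $H\ge H_{j_k}$, it suffices to show that $H(z_k)=H_{j_k}(z_k)$ for all $k<N+K$. Then $z_k=Z_J(u_k)$, and the simulated answers are the true ones.

First let $k<N$ and $j=k+1$. Optimality of $z_k$ gives $(1+\beta)z_k=u_k-s$ for some $\beta\ge0$ and some $s$ with $\|s\|\le\mu\sqrt M\le1$. Hence $\|u_k\|\le2(1+\beta)$, and (7.5) yields $w_j^Tz_k\le2\zeta+\mu\sqrt M$. For $j<i\le M$,

$$
\ell_j(z_k)-\ell_i(z_k)\ge\frac1{8M}-3\zeta\sqrt M-\mu M\ge0 .
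$$

So the omitted affine functions do not change the maximum. In addition,

$$
h(z_k)\le\sqrt{N/M}+\zeta\sqrt M\le1/8=h_M .
$$

For $k\ge N$, no affine function is omitted.

In both cases, every omitted wall $i$ has $h(z_k)\le h_{i-1}$. It therefore holds at $z_k$, because

$$
h(z_k)-h_i\le-\frac1{8W}\le-\zeta\sqrt W\le\sqrt W\,w_i^Tz_k .
$$

**Step 5: the cost of passing walls.** For $N\le k<N+K$, put $m_k=j_k-\max\{j_{k-1},M\}$. We show that

$$
\min\{e_k,\|x_k\|\}\ge\frac{[m_k-3]_+^{3/2}}{8\sqrt3\,W^{3/2}}. \tag{7.6}
$$

We may assume $m_k\ge4$. If $\|u_k\|>2$, then $\|x_k\|>1$, and (7.6) follows from (7.4) because $m_k\le W$. Suppose then that $\|u_k\|\le2$, and write $j=j_k$.

We first check that $h(z_k)\ge h_{j-1}$. If wall $j$ holds strictly at $z_k$, then $z_k=Z_{j-1}(u_k)$ by convexity, and the claim follows from the minimality of $j$. Suppose instead that it holds with equality. We have $w_j^Tz_k\ge\min\{0,w_j^Tu_k\}$. Otherwise, slightly increasing this coordinate would leave $H_j$ unchanged and reduce the distance to $u_k$. Hence

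$$
h(z_k)-h_j=\sqrt W\,w_j^Tz_k\ge-2\zeta\sqrt W\ge-\frac1{8W},
$$

and the claim follows again.

For $l=1,\dots,m_k-3$, the index $i=j-2-l$ exceeds $\max\{j_{k-1},M\}$. Wall $i$ and (7.5) give

$$
w_i^Tx_k=w_i^Tz_k-w_i^Tu_k\ge\frac{h_{j-1}-h_i}{\sqrt W}-2\zeta\ge\frac l{8W^{3/2}} .
$$

These are distinct positive entries of $x_k$. Since $\sum_{l=1}^{m_k-3}l^2\ge(m_k-3)^3/3$, the norm $\|[x_k]_+\|$ is at least the right side of (7.6). This proves (7.6).

**Step 6: conclusion.** If $j_{N+K-1}<J$, then $h(z_k)\le h_{j_k}\le1/4$ for all $N\le k<N+K$, and (7.3) gives alternative (i). Otherwise, the $K$ numbers $m_k$ sum to $W=12K$. By (7.6) and Jensen's inequality,

$$
\sum_{k=N}^{N+K-1}\min\{e_k,\|x_k\|\}\ge\frac{K\cdot9^{3/2}}{8\sqrt3\,(12K)^{3/2}}=\frac3{64\sqrt K}.
$$

Together with (7.2), this gives alternative (ii). ∎

### 7.3. Proof of Theorem 3.2

Under (E) or (I), replace $f(x)$ by $LR^2f(x/(LR))$. This changes $\theta=1$ to $1/L$. It scales multipliers by $R$, infeasibilities and residuals by $LR$, and primal and dual values by $LR^2$. We may therefore take $L=R=1$.

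Apply Lemma 3.1 with $\mu=\lambda/160000$ and $K=\lceil\mu^{-2/3}\rceil\le2\mu^{-2/3}$. Either alternative implies $\sum_{k\ge N}e_k\ge\mu^{1/3}/258$. The expectation of this sum over the family and the seed is thus at least $c\lambda^{1/3}$. Some member of the family has at least this expectation over the seed. The bound on the dimension follows from $N+K=O(\lambda^{-2/3})$. ∎

### 7.4. Proof of Theorem 3.3

Take $L=R=1$ and $\mu=\lambda/160000$ as before. Put

$$
B_1=\max\{1,(32000B)^2\},\qquad K=\lceil B_1\mu^{-1/a}\rceil .
$$

Modify the method so that its query with index $N+K$ is $\hat u_{N+K}$, leaving the earlier queries unchanged. Let $\gamma=d^\star-d(\hat u_{N+K})$. Since $a\ge3/2$ and $K\ge B_1$, Markov's inequality gives

$$
\Pr\Big(\gamma\ge\min\Big\{\frac\mu8,\frac1{8000K}\Big\}\Big)\le\frac B{K^a}\max\Big\{\frac8\mu,\,8000K\Big\}\le\frac{8000B}{\sqrt{B_1}}\le\frac14 .
$$

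Apply Lemma 3.1 with $K+1$ in place of $K$. With probability at least $9/10-1/4$, one of its alternatives holds and $\gamma$ is below the threshold above. On this event, (i) is impossible. The sum in (ii) is at least $1/(31\sqrt K)$, and its last term is at most $\sqrt{2\gamma}\le1/(62\sqrt K)$. The queries of the original method therefore satisfy

$$
\sum_{k=N}^{N+K-1}e_k\ge\frac1{62\sqrt K}\ge\frac{\mu^{1/(2a)}}{62\sqrt{2B_1}} .
$$

Taking expectations and selecting a member of the family finishes the proof. ∎

### 7.5. Proof of Lemma 4.1

Fix $u^\star\in D^\star$ with $\|y_0-u^\star\|\le R$. Let $F=\alpha(d^\star-d)$, so that $F\ge0$ on $D$ and $F(u^\star)=0$. Define

$$
\delta_k=v_{k+1}-v_k,\qquad G_k=v_k+t_k\delta_k,\qquad \xi_k=G_k+\alpha\nabla d(u_k).
$$

**Step 1: the basic inequality.** The vector $\xi_k$ is the argument of the projection in Step 3 of the algorithm minus $y_{k+1}$. Its first $m$ entries are therefore nonpositive, its other entries vanish, and $\xi_k^Ty_{k+1}=0$. In particular,

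$$
\alpha\Delta(x_k)\le\|G_k\|,\qquad s_k:=-\xi_k^Ty_k\ge0. \tag{7.7}
$$

Nonexpansiveness of the projection gives $\|u_k-y_{k+1}\|\le\|y_k-t_kv_k-y_{k+1}\|=t_k\|\delta_k\|$. Apply both inequalities of Lemma 2.1 at $u_k$, using $\alpha L=1/2$. For every $w\in D$,

$$
F(y_{k+1})\le F(w)+G_k^T(y_{k+1}-w)+\xi_k^Tw+\tfrac14t_k^2\|\delta_k\|^2, \tag{7.8}
$$

where $\xi_k^Tw\le0$. For $k\ge1$, set

$$
\nu_k=\tfrac12\|v_k\|^2,\qquad\rho_k=\tfrac12\|y_k-u^\star\|^2,\qquad
\eta_k=\sup_{w\in D}\big\{F(y_k)-F(w)+v_k^T(w-y_k)\big\}\ge0,
$$

and let $U_k=\nu_k+\eta_k/t_k^2$. Thus $\eta_k$ measures how far $v_k$ is from being a subgradient of $F$ on $D$ at $y_k$.

At $k=0$ we have $G_0=\delta_0=v_1=y_0-y_1$ and $\|v_1\|\le\alpha\varepsilon$. Inequality (7.8) gives $\eta_1\le\frac14\|v_1\|^2$. Together with the choice $w=u^\star$, this yields

$$
U_1\le\tfrac{19}{36}\|v_1\|^2,\qquad \rho_1+F(y_1)+\tfrac14\|v_1\|^2\le\tfrac12R^2. \tag{7.9}
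$$

**Step 2: $U_k$ decreases.** Fix $k\ge1$. Drop the index $k$, mark the index $k+1$ by a prime, and put $\kappa=t(t-1)$. Since $t\ge3$, we have $t^2\le3\kappa/2$. Taking $w=y$ in (7.8) gives

$$
F(y')-F(y)\le-tG^Tv'-s+\tfrac14t^2\|\delta\|^2. \tag{7.10}
$$

Now $v'=(1-1/t)v+G/t$. Split the expression defining $\eta'$ with these weights. Bound its first part by the definition of $\eta$ and its second part by (7.8). Then (7.10) and $G-v=t\delta$ give

$$
\begin{aligned}
\eta'&\le(1-1/t)\big(\eta+F(y')-F(y)+tv^Tv'\big)+\tfrac14t\|\delta\|^2\\
&\le(1-1/t)(\eta-s)-\kappa\,\delta^Tv'+\tfrac14t^2\|\delta\|^2 .
\end{aligned}
$$

Using $\delta^Tv'=\nu'-\nu+\frac12\|\delta\|^2$, we obtain

$$
\eta'+\kappa\nu'+\tfrac\kappa8\|\delta\|^2+(1-1/t)s\le(1-1/t)\eta+\kappa\nu. \tag{7.11}
$$

Divide by $\kappa$, and note that $t'^2\ge(t-\frac1{10})^2\ge\kappa$. The result is

$$
U_{k+1}+\tfrac18\|\delta_k\|^2+s_k/t_k^2\le U_k. \tag{7.12}
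$$

**Step 3: the rate of decrease.** Substituting $G=v'+(t-1)\delta$ in (7.10) gives

$$
F(y')+(2t+\kappa)\nu'\le F(y)+\kappa\nu. \tag{7.13}
$$

Since $y=y'+tv'$, we have $\rho=\rho'+tv'^T(y'-u^\star)+t^2\nu'$. The definition of $\eta'$ gives $v'^T(y'-u^\star)\ge F(y')-\eta'$, so

$$
\rho'+tF(y')+t^2\nu'-t\eta'\le\rho. \tag{7.14}
$$

By induction, $T_k\ge4t_k^2$. Indeed, equality holds at $k=1$, and $4(t+\frac1{10})^2\le4t^2+t$. In particular, $T^2/\kappa-T\ge0$. Define

$$
P_k=\rho_k+T_kF(y_k)+T_k^2\nu_k+\Big(\frac{T_k^2}{t_k^2}-T_k+\frac{T_k}{t_k}\Big)\eta_k .
$$

Add (7.14), $T$ times (7.13), and $T^2/\kappa-T$ times (7.11). Since $T'=T+t$, this gives

$$
\rho'+T'F(y')+T'^2\nu'+(T^2/\kappa-T')\eta'\le P .
$$

To conclude that $P'\le P$, we need $T'^2/t'^2+T'/t'\le T^2/\kappa$. Put $\tau=1/t$. From $t'\ge t-\frac1{10}$ and $t/T\le\tau/4$,

$$
\frac{T'^2}{t'^2}+\frac{T'}{t'}\le\frac{T'(T'+t)}{(t-\frac1{10})^2}\le\frac{T^2}{t^2}\cdot\frac{(1+\tau/4)(1+\tau/2)}{(1-\tau/10)^2}\le\frac{T^2}{t^2(1-\tau)}=\frac{T^2}\kappa .
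$$

The third inequality holds because $(1-\tau)(1+\tau/4)(1+\tau/2)\le1-\tau/4\le(1-\tau/10)^2$.

Thus $P_k$ is nonincreasing. By (7.9),

$$
P_1\le\rho_1+36F(y_1)+684\|v_1\|^2\le1368R^2 .
$$

Also, $T_k\ge4t_k^2$ implies $P_k\ge\rho_k+T_kF(y_k)+\frac34T_k^2U_k$. This proves the bound on $d^\star-d(y_k)$. With (7.9) and (7.12), it also gives

$$
\|y_k-u^\star\|\le53R,\qquad\sqrt{U_k}\le\min\{\alpha\varepsilon,\ 43R/T_k\}. \tag{7.15}
$$

**Step 4: infeasibility.** By (7.12), $\|v_j\|\le\sqrt{2U_k}$ for $j\ge k$, and $\sum_{j\ge k}\|\delta_j\|^2\le8U_k$. The Cauchy–Schwarz inequality and (7.15) give

$$
\sum_{j=k}^{2k-1}\|G_j\|\le k\sqrt{2U_k}+\bar t_k\sqrt{8kU_k}\le\alpha\Gamma_k. \tag{7.16}
$$

The bound on infeasibility now follows from (7.7).

**Step 5: suboptimality.** Let $j\ge1$. From $\mathcal L(x_j,u^\star)\ge f^\star$ and $d(u_j)\le f^\star$,

$$
-\|u^\star\|\,\|G_j\|\le\alpha(f(x_j)-f^\star)\le-\alpha\nabla d(u_j)^Tu_j=G_j^Tu_j-\xi_j^Tu_j .
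$$

We have $-t_jv_j=(t_j/t_{j-1})(y_j-y_{j-1})$ with $t_j/t_{j-1}\le3$. Hence $u_j^{(i)}\le4y_j^{(i)}$ for $i\le m$, and so $-\xi_j^Tu_j\le4s_j$. By (7.15) and $t_j/T_j\le1/12$,

$$
\|u_j-u^\star\|\le\|y_j-u^\star\|+t_j\|v_j\|\le59R .
$$

It follows that

$$
\alpha|f(x_j)-f^\star|\le(\|y_0\|+60R)\|G_j\|+4s_j .
$$

Finally, $\bar t_k\le t_k+k/10$ and $T_k\ge\max\{12t_k,3k\}$, so $\bar t_k/T_k\le7/60$. By (7.12) and (7.15),

$$
\sum_{j=k}^{2k-1}4s_j\le4\bar t_k^{\,2}U_k\le21R\,\bar t_k\sqrt{U_k}\le7R\,\alpha\Gamma_k .
$$

Combining the last two displays with (7.16) completes the proof. ∎

### 7.6. Proof of Theorem 4.2

Each argument of the maximum in (4.1) changes by at most $1$ per step. The maximum is nonnegative and vanishes at $k=1$. So (4.1) defines a schedule.

Since $t_j\ge j^{a-1}/10$, we have $T_k\ge36+(k-1)^a/20\ge k^a/80$. Lemma 4.1 then gives the dual rate.

Let $N_1=\max\{N,1\}$. For $k\ge N_1$, we have $t_k\le3k^{a-1}$. Summing the second argument of the maximum in (4.1) also gives

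$$
T_k\ge36+\tfrac1{10}\big\lfloor(N-1)^2/4\big\rfloor\ge(N+1)^2/80 .
$$

Because $a\ge3/2$, it follows that

$$
\Gamma_k\le C\,LR\;k^{a-1/2}\min\{\lambda,k^{-a}\}\qquad(k\ge N_1).
$$

Sum this bound over $k=N_1,2N_1,4N_1,\ldots$, splitting at $k_*=\lambda^{-1/a}$. Both parts are geometric series, and

$$
\sum_kk^{a-1/2}\min\{\lambda,k^{-a}\}\le2\lambda k_*^{a-1/2}+4k_*^{-1/2}=6\lambda^{1/(2a)} .
$$

Lemma 4.1 now gives the claimed bounds for $V_{N_1}$ and $S_{N_1}$.

If $N=0$, the remaining term satisfies $\Delta(x_0)\le\varepsilon\le LR\lambda^{1/(2a)}$. If also $y_0=0$, then $-R\Delta(x_0)\le f(x_0)-f^\star\le0$, which gives the bound on $S_0$. ∎
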